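# How Much of the Heteroscedasticity-Adjusted Oracle's Power Can Be Learned from Sparse Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Gang, James and Sun showed that using each statistic together with its variance improves on standardized multiple testing, and that their full-data oracle can be matched asymptotically in a fixed model. We determine how far this extends to sparse models. We consider $m$ independent normal statistics with known variances, effects independent of the variances, and a non-null proportion at most $m^{-\beta}$, where $0<\beta<1$. The distributions of effects and variances are otherwise arbitrary.

Suppose the oracle expects at least $r\ge1$ true discoveries. Under marginal false discovery rate control, the fraction of its power that can be guaranteed tends to one if $r\gg\sqrt{\log m}$ and to zero if $r\ll\sqrt{\log m}$. We also find the exact exponent of the loss. Let $b=\min(1/2,\sqrt{1-\beta})$ and $r=(\log m)^\gamma$. For $b/2<\gamma<1/2$ the best fraction is $(r/\sqrt{\log m})^{b/(1-b)+o(1)}$. For $\gamma<b/2$ the guaranteed number of true discoveries tends to zero. The lower bounds hold even when the standard deviations differ by at most one percent. The matching procedure allows any spread of variances and controls the false discovery rate in finite samples.

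## 1 Introduction

Large-scale studies rarely measure all of their units with equal precision. The customary response is to divide each statistic $X_i$ by its standard deviation $\sigma_i$ and to apply a false discovery rate (FDR) procedure to the resulting $z$-values. Sun and Cai (2007) identified the best rule of this kind.

Fu et al. (2022) observed that the division discards information, because the alternative distribution of a $z$-value depends on $\sigma_i$. Their heteroscedasticity-adjusted ranking and thresholding (HART) oracle lets the cutoff vary with $\sigma_i$. For a fixed model with bounded effects and standard deviations, their Theorem 2 states that a kernel implementation has asymptotically the power of this oracle. In that regime the number of discoveries is proportional to $m$. When signals are sparse, a whole cutoff curve has to be learned from a few discoveries, and it is unclear how much of the oracle's power remains within reach.

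This article answers that question in their model, for non-null proportions at most $m^{-\beta}$ and under marginal FDR control. Put $b=\min(1/2,\sqrt{1-\beta})$. If the oracle expects $(\log m)^\gamma$ true discoveries, there are three phases.

| Range of $\gamma$ | Expected true discoveries that can be guaranteed |
|---|---|
| $\gamma>1/2$ | $(1-o(1))(\log m)^\gamma$ |
| $b/2<\gamma<1/2$ | $(\log m)^{(\gamma-b/2)/(1-b)+o(1)}$ |
| $0\le\gamma<b/2$ | $o(1)$ |

Several earlier works are close to ours. Gang and Banerjee (2023) extend the asymptotic optimality of HART to composite nulls and variance-dependent effects. Ignatiadis and Roquain (2026) obtain finite-sample FDR control with estimated variances, and oracle power in a sparse regime of a parametric working model. Roquain and Verzelen (2022) find when an oracle that knows the null distribution can be imitated. Chhor et al. (2022) give minimax rates for heteroscedastic tests of the global null. We know of no earlier lower bound for learning the HART oracle, and of no power guarantee relative to it that is uniform over variance distributions.

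The results have three consequences. First, the limit is caused by heteroscedasticity: with equal variances, any diverging number of oracle discoveries suffices. Second, the amount of heteroscedasticity does not affect the exponents. Standard deviations in $[1,1.01]$ are as hard as unrestricted ones. Third, above the threshold one needs no bounds on effects or variances, no smoothness, and no estimate of the non-null proportion.

Section 2 formulates the problem and gives an example. Section 3 states the lower bound, the procedure and its guarantees. Section 4 discusses related ideas and open issues. All proofs are in the Appendix.

## 2 Problem Formulation and the Issue of Learning the Oracle

### 2.1 Problem formulation

We observe independent pairs $(X_i,\sigma_i)$, $1\le i\le m$, with
$$X_i\mid\mu_i,\sigma_i\sim N(\mu_i,\sigma_i^2),\qquad \mu_i\sim(1-\pi)\delta_0+\pi g_\mu,\qquad \sigma_i\sim g_\sigma .$$
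Here $\mu_i$ and $\sigma_i$ are independent, $g_\mu$ is any distribution on $\mathbb R\setminus\{0\}$, and $g_\sigma$ is any distribution on $(0,\infty)$. Write $P=(\pi,g_\mu,g_\sigma)$ and $Z_i=X_i/\sigma_i$. We test the hypotheses $\mu_i=0$. If a possibly randomized procedure makes $R$ rejections, $V$ of them false, then
$$\mathrm{FDR}=\mathbb E\frac{V}{R\vee1},\qquad \mathrm{mFDR}=\frac{\mathbb EV}{\mathbb ER},\qquad \mathrm{ETP}=\mathbb E(R-V),$$
with $0/0=0$.

Fix $\alpha\in(0,1)$. The HART oracle rejects when $\mathbb P(\mu_i=0\mid X_i,\sigma_i)$ is below the largest threshold that keeps $\mathrm{mFDR}\le\alpha$. It maximizes the ETP among all rules with $\mathrm{mFDR}\le\alpha$ under $P$ (Fu et al., 2022, Theorem 1). Denote its ETP by $r(P)$. For $\beta\in(0,1)$ define
$$\mathcal P(\beta,r)=\{P:\pi\le m^{-\beta},\ r(P)\ge r\},\qquad \mathcal E_m(\beta,r)=\sup_{\delta}\inf_{P\in\mathcal P(\beta,r)}\frac{\mathrm{ETP}_P(\delta)}{r(P)}.$$
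The supremum is over procedures with $\mathrm{mFDR}\le\alpha$ throughout $\mathcal P(\beta,r)$. We consider only $r\ge1$ for which this class is nonempty.

**Remark 1.** The FDR constraint alone would not give a meaningful comparison of ETPs, since rejecting everything with probability $\alpha$ satisfies it; see Heller and Rosset (2021) for related phenomena. Our procedure controls both error rates on the relevant classes.

Throughout, $\bar\Phi=1-\Phi$ is the standard normal tail function, and
$$L=\log m,\quad D=\log L,\quad \rho=\frac{\alpha}{1-\alpha},\quad b=\min\Big(\frac12,\sqrt{1-\beta}\Big),\quad \kappa=\frac b{1-b}.$$
Constants $c,C$ and $o(1)$ terms depend only on parameters that have been fixed. They never depend on $P$ or on the $\sigma_i$.

### 2.2 Hidden variance windows: an illustrative example

Let the precisions $t_i=\sigma_i^{-2}$ be standard exponential, so that the variances are inverse gamma. For $p\in(1,2)$, give the effect $\mu=\sqrt{2/\{p(p-1)\}}$ prior probability $m^{-1/p}$. The posterior odds of this effect are essentially
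$$\Lambda=m^{-1/p}\exp(\mu Xt-\mu^2t/2).$$
Put $q=(p-1)/(2p-1)$. Appendix A shows that, for fixed $x\ge1$, about $qx^{-p}$ nulls are expected to have $\Lambda>x$. Their precisions lie within $O(\sqrt L)$ of $qL$. Each effect size is therefore discovered in its own window of variances, and there is room for about $\sqrt L$ disjoint windows.

The exponent can now be guessed. Put $r$ of these effects into the prior. The oracle collects a constant number of discoveries in each of $r$ windows. The data barely reveal which windows are in use, so a procedure must discount the odds by $r/\sqrt L$. It raises its cutoff to $x\approx\sqrt L/r$ and keeps a fraction $x^{1-p}$ of the discoveries. For $p>2$ this obstacle disappears, because the many observations just below the cutoff reveal the window. Theorems 1 and 2 make this heuristic rigorous and show that no example has a worse exponent.

## 3 The Attainable Power

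### 3.1 The lower bound

**Theorem 1.** Fix $\alpha,\alpha',\beta\in(0,1)$, $\kappa'\in(0,\kappa)$ and $\sigma_{\max}>1$. For large $m$ and $1\le r\le c\sqrt L$, there is a finite family of models in $\mathcal P(\beta,r)$, sharing one $g_\sigma$ supported in $[1,\sigma_{\max}]$, with the following property. Every procedure with $\mathrm{mFDR}\le\alpha'$ on the family has
$$\mathrm{ETP}\le C\,r\,(r/\sqrt L)^{\kappa'}$$
under at least one member.

The procedure may know $g_\sigma$, and its level $\alpha'$ may be much larger than the oracle's.

### 3.2 Data-driven procedure

Condition on the standard deviations and order the units so that $\tau_k=1/\sigma_k$ is nonincreasing. An *allocation* is a vector $u\in[0,\infty)^m$ of one-sided test levels. Its *budget* is $|u|=\sum_ku_k$. For a single level $v$, put $z(v)=\bar\Phi^{-1}(v\wedge1)$ and $W(v,d)=\bar\Phi\{z(v)-d\}$. Define the power curve and the value of $u$ by
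$$N_u(\mu)=\sum_kW(u_k,\mu\tau_k),\qquad \mathrm{val}(u)=\pi\int_{\mu>0}N_u(\mu)\,g_\mu(d\mu).$$
Allocations for the lower tail are treated symmetrically.

The first ingredient shows that a small set of allocations serves every prior, however widely the variances are spread.

**Proposition 1.** Fix $\beta,\varepsilon\in(0,1)$. For large $m$ and any $U\in[1,2m]$, there is a set $\mathcal L(U)$ of at most $\exp(C\sqrt L)$ allocations, with budgets at most $(1+\varepsilon)U$ and levels at least $m^{-2}$, such that for every $u$ with $|u|\le U$ some $w\in\mathcal L(U)$ satisfies
$$N_w(\mu)\ge(1-\varepsilon)N_u(\mu)-m^{\beta/2}U\quad\text{for all }\mu>0.$$

With fewer than $\sqrt L$ discoveries this set is too large to search by counting rejections, and we split the signals in two. Call a pair $(\mu,k)$ *$a$-strong* for $u$ if $\mu\tau_k\ge a\,z(u_k)$. Let $\mathrm{val}_a(u)$ be the part of $\mathrm{val}(u)$ that comes from such pairs. Call $u$ *regular* if its nonzero levels lie in $[m^{-2},m^{-\beta/2}]$. Strong signals are handled by a second list.

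**Proposition 2.** For large $m$ there is a finite list of allocations with costs, depending only on $\beta$ and the $\sigma_i$, such that $\sum e^{-\mathrm{cost}(w)}\le1/8$ and the following holds. Fix $a\in[0.4,1)$, $\zeta\in(0,0.01)$ and $K>0$. Let $\pi\le m^{-\beta}$ and $1\le r\le L^{1/2+\zeta}$. If a regular $u$ has $|u|\le Kr$ and $\mathrm{val}_a(u)\ge rL^{-\zeta}$, then some listed $w$ has
$$\mathrm{val}(w)\ge\sqrt L\,\big(rL^{-1/2-3\zeta}\big)^{1/a},\qquad |w|+\mathrm{cost}(w)\le o(\mathrm{val}(w))+CD.$$

When $a<1/2$, the power against the remaining signals can be estimated far more accurately than by counting.

**Proposition 3.** Fix $a\in(0,1/2)$. For large $m$ and $0<v\le m^{-\beta/2}$ there is a function $\psi_v$ with $|\psi_v|\le2L^{-4}$ such that, for $Z\sim N(d,1)$:

1. $\mathbb E\psi_v(Z)^2\le2L^{-8}W(v,d\vee0)$;
2. $0\le\mathbb E\psi_v(Z)\le W(v,d)$ for $d\ge0$, and $\mathbb E\psi_v(Z)=v$ for $d=0$;
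3. $\mathbb E\psi_v(Z)\ge(1-1/L)W(v,d)$ for $0\le d\le a\,z(v)$;
4. $|\mathbb E\psi_v(Z)|\le L^Cv$ for $d<0$.

A *candidate* $A=(w^+,w^-)$ rejects unit $k$ if $Z_k>z(w_k^+)$ or $-Z_k>z(w_k^-)$. Let $R(A)$ be its number of rejections and $\mathrm{val}(A)$ the sum of the two values. Put $U(A)=\sum_k\{(w_k^++w_k^-)\wedge1\}$. To *trim* an allocation is to replace each level above $m^{-\beta/2}$ by zero.

For small constants $\varepsilon,\zeta>0$, set $a=1-b-\zeta$ and $\mathcal G=\{(1+\varepsilon)^i:i\ge0\}\cap[1,2m]$. We use three kinds of candidates.

- **(L1)** All pairs in $\mathcal L(U)\times\mathcal L(U')$ with $U,U'\in\mathcal G$, each at cost $C\sqrt L$.
- **(L2)** The allocations of Proposition 2, applied to either tail.
- **(L3)** If $\beta\le3/4$, assign the units to a training set and a test set by fair coins. For each tail and each $U\in\mathcal G\cap[1,L]$, take the trimmed member of $\mathcal L(U)$ that maximizes
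$$\widehat{\mathrm{val}}(w)=2\sum_{k\ \mathrm{training}}\psi_{w_k}(\pm Z_k)-|w|,\qquad \psi_0=0 .$$
Restrict it to the test set and give it cost $D$.

For large $C$ and $m$, the costs satisfy $\sum_Ae^{-\mathrm{cost}(A)}\le1$. For smaller $m$ we reject nothing.

**Procedure 1.** Put
$$\widehat V(A)=(1+\varepsilon)U(A)+\varepsilon^{-1}\{\mathrm{cost}(A)+2\log(1/\varepsilon)\}.$$
Call $A$ eligible if $\widehat V(A)\le(\alpha-\varepsilon)R(A)$. Report the rejections of an eligible candidate that maximizes $R(A)-\widehat V(A)$. If none is eligible, reject nothing.

### 3.3 Theoretical properties

**Theorem 2.** Fix $\alpha,\beta,\eta\in(0,1)$ and $\gamma\in(b/2,1/2)$, and take $\varepsilon,\zeta$ small enough. Procedure 1 has $\mathrm{FDR}\le\alpha$ for every $m$ and all fixed values of the $\mu_i$ and $\sigma_i$. For large $m$ and every $P\in\mathcal P(\beta,L^\gamma)$, it has $\mathrm{mFDR}\le\alpha$, and

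(a) $\mathrm{ETP}\ge(1-\eta)\,r(P)$ if $r(P)\ge C\sqrt L$;

(b) $\mathrm{ETP}\ge L^{-\eta}\,r(P)\min\{1,r(P)/\sqrt L\}^{\kappa}$.

Letting $\eta\downarrow0$ and $\kappa'\uparrow\kappa$ in the two theorems gives the phase diagram.

**Corollary 1.** Fix $\alpha,\beta\in(0,1)$.

1. $\mathcal E_m(\beta,r)\to1$ if $r/\sqrt L\to\infty$, and $\mathcal E_m(\beta,r)\to0$ if $r/\sqrt L\to0$.
2. If $b/2<\gamma<1/2$, then $\mathcal E_m(\beta,L^\gamma)=L^{-\kappa(1/2-\gamma)+o(1)}$.
3. If $0\le\gamma<b/2$, then any procedures with $\mathrm{mFDR}\le\alpha$ on $\mathcal P(\beta,L^\gamma)$ have worst-case ETP over that class tending to zero.

**Remark 2.** The $z$-value oracle has no such threshold. Its two allocations are constant in $k$. Add to the list all pairs of constant allocations with budgets $(1+\varepsilon)^i$ and $(1+\varepsilon)^j$, at cost $i+j+C$. The proof of Theorem 2(a) then gives a fraction $1-\eta$ of that oracle's ETP as soon as this ETP exceeds a constant. With equal variances the two oracles coincide.

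## 4 Discussion

### 4.1 Weighting, side information and the sources of the method

An allocation is a weighting of one-sided $p$-values. The optimal weights for known effect sizes, which we use in Appendix C.2, appear in Wasserman and Roeder (2006) and Roquain and van de Wiel (2009). Lei and Fithian (2018), Durand (2019) and Ignatiadis and Huber (2021) learn weights or thresholds from covariates. Theorem 1 applies to any such method that controls the mFDR on its family of models.

The variance is a special covariate because it orders the units in the same way for every effect size. This is why Proposition 1 is free of the range of the $\sigma_i$. Its proof combines that ordering with the logarithmic criterion of Nash (1950) and an entropy argument in the style of Birman and Solomjak (1967).

Proposition 2 borrows the idea of cap coverings from convex geometry (Bárány and Larman, 1988). The binomial cutoff in Proposition 3 resembles the extrapolation of Efron and Thisted (1976). Procedure 1 rests on a standard weighted union bound. The change of exponent at $\beta=3/4$ has the same origin as the one in sparse detection (Donoho and Jin, 2004): beyond it, the most extreme observations carry the information.

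### 4.2 Open issues

We have not identified the $L^{o(1)}$ factor in Corollary 1, or the limit when $r\asymp\sqrt L$. Procedure 1 establishes what is attainable, but its constants are not optimized and we give no efficient way to build $\mathcal L(U)$. Since $\sqrt{\log m}$ grows very slowly, a practical version would need much better constants. Estimated variances, and effects that depend on the variances, are not covered.

# Appendix

## A Formulas for the Illustrative Example

Let $\ell$ be large; in Section 2.2, $\ell=L$. Let $\nu_\infty$ be $e^\ell$ times the law of $(X,t)$, where $t\sim\mathrm{Exp}(1)$ and $X\mid t\sim N(0,1/t)$. For $p$ in a compact subset of $(1,2)$, put
$$\mu^2=\frac2{p(p-1)},\qquad q=\frac{p-1}{2p-1},\qquad \Lambda=e^{-\ell/p}\exp(\mu Xt-\mu^2t/2),\qquad \mu>0.$$

For small $|s|$, let $t$ instead have rate $1+s$, and put $Y=\mu Xt-(\mu^2/2-s)t$. Then
$$\mathbb Ee^{yY}=\frac{1+s}{1+s+y(\mu^2/2-s)-y^2\mu^2/2}.$$
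The denominator has one positive root $p(s)$ and one negative root. Hence $Y$ is a difference of independent exponential variables, and $\mathbb P(Y>y)\le e^{-p(s)y}$ for all real $y$. At $s=0$ the roots are $p$ and $1-p$, which gives
$$\nu_\infty(\Lambda>x)\le x^{-p}\quad(x>0),\qquad \nu_\infty(\Lambda>x)=qx^{-p}\quad(x\ge1).\tag{A.1}$$

Implicit differentiation gives $p'(0)=-p(p-1)q$. Take $s=\pm\ell^{-1/2}$ and $E_s=e^{-s(t-q\ell)}$. Changing the rate of $t$ to $1+s$ yields, for all $x>0$,
$$\int E_s\,\mathbb I(\Lambda>xE_s)\,d\nu_\infty\le\frac{x^{-p(s)}}{1+s}\exp\Big[\ell\Big\{1-\frac{p(s)}p-(p(s)-1)qs\Big\}\Big]\le Cx^{-p(s)},\tag{A.2}$$
because the expression in braces is $O(s^2)$.

Where $\Lambda>1$ and $k\le s(t-q\ell)<k+1$, we have $E_s>e^{-k-1}$ and $\Lambda>e^kE_s$. Apply (A.2) with $x=e^k$, and sum over integers $k\ge K$ and both signs of $s$. For integers $K\ge1$ this gives
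$$\nu_\infty\big(\Lambda>1,\ |t-q\ell|\ge K\sqrt\ell\big)\le Ce^{-cK}.\tag{A.3}$$

## B Proofs of Theorems

### B.1 Proof of Theorem 1

**Part (a): the models.** Let $p_0=1+\kappa'$. For $1<p<1+\kappa=1/(1-b)$,
$$\frac1{p(1-q)}=1-(1-1/p)^2>1-b^2\ge\beta .$$
We may therefore choose $p_0<p_-<p_+<1+\kappa\le2$ so that the corresponding $q_\pm$ satisfy $p_+(1-q_-)<1/\beta$ and $q_+/q_-\le\sigma_{\max}^2$.

Let $\nu$ be the restriction of $\nu_\infty$ to $t\in[q_-\ell,q_+\ell]$. Choose $\ell$ so that $\nu$ has mass $m$; then $\ell\sim L/(1-q_-)$. We take $\nu/m$ as the law of a null observation. Multiplying every $X_i,\mu_i,\sigma_i$ by $\sqrt{q_+\ell}$ puts the standard deviations in $[1,\sigma_{\max}]$ and changes nothing else.

By (A.1) and (A.3), there are $K\ge1$ and $c_0>0$ such that
$$\nu_\infty\big(\Lambda>1/\alpha,\ |t-q\ell|<K\sqrt\ell\big)\ge c_0\quad\text{for all }p\in[p_-,p_+].$$
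Choose $p_1,\dots,p_J$, with $J\asymp\sqrt L$, whose windows $|t-q_j\ell|<K\sqrt\ell$ are disjoint and lie in $[q_-\ell,q_+\ell]$. Let $\Lambda_j$ and $E_{j,s}$ be the corresponding functions.

Put $n=\lceil r/c_0\rceil$ and form $n$ disjoint groups of $M=\lfloor J/n\rfloor$ indices. A model is a set $\xi$ with one index from each group. For $j\in\xi$, it gives the effect associated with $p_j$ probability $e^{-\ell/p_j}$. Then $\pi\le Je^{-\ell/p_+}\le m^{-\beta}$ for large $m$. Relative to $\nu/m$, one observation has density
$$f_\xi=1+\sum_{j\in\xi}(\Lambda_j-e^{-\ell/p_j})\ge1/2 .$$

Consider the rejection region $S=\bigcup_{j\in\xi}\{\Lambda_j>1/\alpha,\ |t-q_j\ell|<K\sqrt\ell\}$. It has $\mathbb EV\le\nu(S)$ and $\mathrm{ETP}\ge\nu(S)/\alpha\ge c_0n\ge r$. Its mFDR is at most $\alpha$, so every model lies in $\mathcal P(\beta,r)$.

**Part (b): a bound for all procedures.** Draw $\xi$ uniformly, and put $\eta=(1-\alpha')/4$. The mFDR constraint gives $\mathrm{ETP}/2\le\mathrm{ETP}-2\eta\,\mathbb EV$ in each model.

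Let $\bar\xi_j$ be the posterior probability that $j\in\xi$, given $m-1$ of the observations. Given those observations, the remaining unit has non-null subdensity $\sum_j\bar\xi_j\Lambda_j$ and null subdensity at least $1/2$, relative to $\nu/m$. Optimizing the decision for each unit separately bounds the average ETP by
$$2\,\mathbb E\int\Big(\sum_j\bar\xi_j\Lambda_j-\eta\Big)_+d\nu .$$

The centers $q_j\ell$ are at least $2\sqrt\ell$ apart, so $\sum_j\min_sE_{j,s}\le3$. The integrand is therefore at most $\sum_{j,s}(\bar\xi_j\Lambda_j-\eta E_{j,s}/3)_+$. By (A.2), the integral of each term is at most
$$\int_{\eta/3}^\infty C(x/\bar\xi_j)^{-p_j(s)}\,dx\le C\bar\xi_j^{\,p_0}.$$
It remains to show that $\mathbb E\bar\xi_j^{\,p_0}\le CM^{-p_0}$. The average ETP is then at most $CnM^{1-p_0}\le Cr(r/\sqrt L)^{\kappa'}$.

**Part (c): the posterior stays diffuse.** Reveal the choices in all groups other than that of $j$. By Jensen's inequality this can only increase $\mathbb E\bar\xi_j^{\,p_0}$. For each index $k$ in the group of $j$, let $f_k$ be the density obtained by choosing $k$, and let $F_k$ be the likelihood of $m-1$ observations. Convexity of $x^{1-p_0}$ gives
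$$\mathbb E\bar\xi_j^{\,p_0}=M^{-p_0}\,\mathbb E_j\Big(\frac1M\sum_k\frac{F_k}{F_j}\Big)^{1-p_0}\le M^{-p_0}\max_k\Big(\frac1m\int f_j^{p_0}f_k^{1-p_0}\,d\nu\Big)^{m-1}.$$

Put $\Gamma(x)=\min(x^2,|x|^{p_0})$. For $x\ge-1$ we have $(1+x)^{p_0}\le1+p_0x+C\Gamma(x)$. Since $f_k\ge1/2$, the last bracket is at most
$$1+\frac Cm\int\Gamma(f_j-f_k)\,d\nu\le1+\frac Cm\sum_{i\in\{j,k\}}\Big\{\int\Gamma(\Lambda_i)\,d\nu+me^{-2\ell/p_i}\Big\}.$$
The integrals are bounded by (A.1), because $p_0<p_-\le p_i\le p_+<2$. Also $me^{-2\ell/p_i}\le1$. The bracket is thus at most $1+C/m$, which completes the proof. ∎

### B.2 Proof of Theorem 2

We use two lemmas, proved in Appendix D. Let $H_m=\sum_{k\le m}1/k$. The harmonic allocation with budget $B$ is $\mathrm{har}(B)_k=B/(kH_m)$.

**Lemma 1.** Let $\mu>0$, $d\ge0$ and $0<\lambda\le1$.

(i) $N_{\lambda u}\ge\lambda N_u$, and $N_u\le(1+H_m|u|/B)\,N_{\mathrm{har}(B)}$.

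(ii) $N_{\lambda u}(\mu)\ge N_u(e^{-s}\mu)-\lambda^{-1/s}|u|$ for every $s>0$.

(iii) If $0<v\le m^{-\beta/2}$, $\lambda\ge L^{-4}$, $0\le a\le1$ and $d\ge a\,z(v)$, then $W(\lambda v,d)\ge(1-o(1))\lambda^{1-a}W(v,d)$.

(iv) If $d\le z=z(v)<\infty$, then $W(v,d)\le C(1+z)\,v\,e^{dz-d^2/2}$.

**Lemma 2.** Procedure 1 has $\mathrm{FDR}\le\alpha$ and $\mathbb EV\le(\alpha-\varepsilon)\mathbb ER+\varepsilon$ for all fixed $\mu_i,\sigma_i$. Fix $\rho'<\rho$ and take $\varepsilon$ small in terms of $\alpha$ and $\rho'$. Suppose that $\pi\to0$, $r_0\to\infty$, and that with probability $1-o(1)$ the list contains $A$ with
$$\mathrm{val}(A)\ge r_0,\qquad U(A)\le\rho'\,\mathrm{val}(A),\qquad \mathrm{cost}(A)=o(\mathrm{val}(A)).$$
Then $\mathrm{ETP}\ge(1-\varepsilon^2-\rho\varepsilon-o(1))\,r_0$.

Lemma 2 gives FDR control. It also gives mFDR control once $\mathbb ER\ge1$, which the bounds below ensure. Write $r=r(P)$.

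**Step 1: the oracle as a pair of allocations.** For each $\sigma$ the likelihood ratio is convex in $z$, so the oracle rejects outside an interval. It is therefore a pair $u=(u^+,u^-)$ whose $k$th levels depend only on $\sigma_k$. We add budgets and values over the two tails.

The mFDR constraint gives $\mathbb E|u|\le\rho r/(1-\pi)$. A signal falls in the tail opposite to its sign with at most the null probability, so $\mathbb E\,\mathrm{val}(u)\ge r-\pi\mathbb E|u|$. Both $|u|$ and $\mathrm{val}(u)$ are sums of independent terms in $[0,1]$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|u|\le(\rho+o(1))r,\qquad \mathrm{val}(u)\ge(1-o(1))r .$$
We work on this event. Add $1/m$ to each level, and then trim. Trimming removes at most $m^{\beta/2}|u|$ levels, each worth at most $\pi$. The two bounds therefore persist. Now $u^\pm$ are regular, and $z(u_k^\pm)\le\sqrt{2L}$ at every nonzero level.

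If $a'\in(0,1)$ and $2a'-a'^2<\beta$, Lemma 1(iv) gives
$$\mathrm{val}(u)-\mathrm{val}_{a'}(u)\le C\pi\sqrt L\,m^{2a'-a'^2}|u|=o(r).\tag{B.1}$$
Take $a'=\beta/3$ and apply Lemma 1(iii). For fixed $\lambda\in(0,1)$,
$$|\lambda u|\le(\lambda\rho+o(1))r,\qquad \mathrm{val}(\lambda u)\ge(\lambda^{1-\beta/3}-o(1))r.\tag{B.2}$$

**Step 2: part (a).** It suffices to treat $r/\sqrt L\to\infty$. Take $\lambda=1-\eta/2$. Apply Proposition 1 to each of $\lambda u^\pm$, using the smallest sufficient budget in $\mathcal G$. The resulting candidate $A$ in (L1) has cost $o(r)$, and
$$U(A)\le\{(1+\varepsilon)^2\lambda\rho+o(1)\}r,\qquad \mathrm{val}(A)\ge\{(1-\varepsilon)\lambda^{1-\beta/3}-o(1)\}r.$$
For small $\varepsilon$, Lemma 2 with $\rho'=\rho\lambda^{\beta/6}$ proves (a).

**Step 3: part (b).** By (a) we may assume $L^\gamma\le r\le C\sqrt L$. Put $K=4\rho+4$ and recall that $a=1-b-\zeta$. Given the $\sigma_i$, there are two cases.

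*Case 1: on some tail, a regular allocation with budget at most $Kr$ has $\mathrm{val}_a\ge rL^{-\zeta}$.* Proposition 2 supplies a candidate in (L2) of value at least
$$r_0=\sqrt L\,\big(rL^{-1/2-3\zeta}\big)^{1/a}=r\,(r/\sqrt L)^{\kappa}\,L^{O(\zeta)}.$$
Since $\gamma>b/2$, for small $\zeta$ this is at least a fixed positive power of $L$. The candidate's budget and cost are then negligible compared with its value, as Lemma 2 requires. If $\beta>3/4$, then $2a-a^2=1-(b+\zeta)^2<\beta$, and (B.1) shows that Case 1 always holds.

*Case 2: no such allocation exists.* Then $\beta\le3/4$ and $a<1/2$. Put $\rho'=\rho\,2^{-\beta/6}$. By (B.2) with $\lambda=1/2$, on one tail the allocation $u'=u^\pm/2$ satisfies
$$\mathrm{val}(u')\ge|u'|/\rho'+4c_1r,$$
where $c_1>0$ depends only on $\beta$. Let $U$ be the smallest element of $\mathcal G$ with $U\ge|u'|$. For small $\varepsilon$, Proposition 1 gives a trimmed member of $\mathcal L(U)$ with value at least $(1+\varepsilon)U/\rho'+2c_1r$.

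Every trimmed member $w$ is regular and has $|w|\le Kr$. By Proposition 3 and the assumption of this case,
$$\big|\mathbb E\,\widehat{\mathrm{val}}(w)-\mathrm{val}(w)\big|\le rL^{-\zeta}+\mathrm{val}(w)/L+\pi L^C|w|.$$

Put $S_w=1+|w|+\mathrm{val}(w)$. The random part of $\widehat{\mathrm{val}}(w)$ is a sum of independent terms bounded by $4L^{-4}$, with total variance at most $8L^{-8}S_w$. By Bernstein's inequality, it deviates from its mean by more than $S_w/L$ with probability at most $2e^{-cL^3}$. The same bound applies to the budget and the value of $w$ on the test set, since their terms are at most $m^{-\beta/2}$. A union bound covers all of $\mathcal L(U)$.

With probability $1-o(1)$, the member selected in (L3) therefore has value at least $(1+\varepsilon)U/\rho'+c_1r$. Its restriction $A$ to the test set has $\mathrm{val}(A)\ge c_1r/3\ge r_0$ and $U(A)\le\rho'\,\mathrm{val}(A)$. Its cost is $D=o(r)$.

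In both cases Lemma 2 gives $\mathrm{ETP}\ge r_0/2$. This proves (b) when $\zeta$ is small. ∎

## C Proofs of Propositions

### C.1 Proof of Proposition 1

We cover the power curves of the allocations, using the following lemma.

**Lemma 3.** Let $0<K_0\le K_2$. The functions $f\in C^2[0,1]$ with $\int|f|\le K_0$ and $\int|f''|\le K_2$ can be divided into at most $\exp\{C_\varepsilon\sqrt{K_0K_2}\,\log(2+1/K_0)\}$ classes of uniform diameter at most $\varepsilon$.

**Step 1: curvature.** Let $u^\circ=\mathrm{har}(\varepsilon U)$ and $\mathcal U=\{u\ge u^\circ:|u|\le3U\}$. Put $f_u(x)=\log N_u(e^x)$ and $F=f_{u^\circ}$. These functions are nondecreasing. For large $m$ the total increase of $F$ is at most $2L$, and Lemma 1(i) gives $F\le f_u\le F+2D$ on $\mathcal U$.

All levels in $\mathcal U$ exceed $m^{-2}$, so all cutoffs satisfy $z\le2\sqrt L$. With $d=\tau e^x$, the second derivative in $x$ of $\log\Phi(d-z)$ is at least $d^2(\log\Phi)''(d-z)$. We have $(\log\Phi)''\ge-1$ everywhere, and $(\log\Phi)''(y)\ge-C/y^2$ for $y\ge1$. Treating $d\le4\sqrt L$ and $d>4\sqrt L$ separately gives the lower bound $-CL$. Such a bound passes to the logarithm of a sum, so $f_u''\ge-CL$.

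**Step 2: trading level for effect size.** For $j\in\mathbb Z$ put
$$\Delta_j=\{F(j+2)-F(j-1)+2D\}/L\le3 .$$
On $[j-1,j+2]$, each $f_u$ increases by at most $\Delta_jL$. A Taylor step of length $\sqrt{\Delta_j/3}$ gives $f_u'\le C_1L\sqrt{\Delta_j}$ on $[j-1,j+1]$.

Apply Lemma 1(ii) with $s=\varepsilon/(C_1L\sqrt{\Delta_j})<1$ and $\lambda_j=e^{-s\beta L/3}=e^{-c/\sqrt{\Delta_j}}$. For $u\in\mathcal U$ and $x\in[j,j+1]$,
$$N_{\lambda_ju}(e^x)\ge e^{-\varepsilon}N_u(e^x)-3Um^{\beta/3}.\tag{C.1}$$

Call the block $[j,j+1]$ *active* if $\lambda_j>L^{-2}$. An active block has $\Delta_j\ge c/D^2$, and hence $\Delta_jL\le2\{F(j+2)-F(j-1)\}$ for large $m$. It follows that
$$\sum_{j\ \mathrm{active}}\Delta_j\le12,$$
and there are $O(D^2)$ active blocks. On an inactive block, Lemma 1(i) gives $N_{\lambda_ju}\le e^\varepsilon N_{u^\circ}$. Together with (C.1), this yields
$$N_{u^\circ}\ge e^{-2\varepsilon}N_u-3Um^{\beta/3}.\tag{C.2}$$

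**Step 3: a reference allocation for each active block.** Let $B_j=\varepsilon\Delta_jU/12$. Let $v^j$ maximize $\int_j^{j+1}f_{u^\circ+v}$ over allocations with $|v|\le B_j$. Given $u$ with $|u|\le U$, define
$$\bar u=u+u^\circ+\sum_{i\ \mathrm{active}}v^i,\qquad u^j=(1-\lambda_j)(u^\circ+v^j)+\lambda_j\bar u .$$
Both lie in $\mathcal U$. The function $G_{u,j}=f_{u^j}-f_{u^\circ+v^j}$ is nonnegative.

Put $\omega=B_j/(B_j+3\lambda_jU)$. The allocation $v=\omega(u^j-u^\circ)$ has budget at most $B_j$, and $u^\circ+v\ge\omega u^j$. The maximality of $v^j$ and Lemma 1(i) give
$$\int_j^{j+1}G_{u,j}\le\log\frac1\omega\le\frac{36\lambda_j}{\varepsilon\Delta_j}\le C\Delta_j^4 .$$
The bounds $f''\ge-CL$ and $0\le f'\le CL$ give $\int_j^{j+1}|G_{u,j}''|\le CL$. By Lemma 3, the functions $G_{u,j}$ fall into at most $\exp(C\Delta_j\sqrt L)$ classes of diameter at most $\varepsilon$.

**Step 4: the list.** Classify $u$ by the classes of $G_{u,j}$ for all active $j$. There are at most $\exp(C\sqrt L)$ combinations. From each one that occurs, choose a representative $w$ and put $\bar w$ in $\mathcal L(U)$. Then $|\bar w|\le(1+2\varepsilon)U$. If $w$ represents $u$, then on an active block (C.1) gives
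$$N_{\bar w}\ge N_{w^j}\ge e^{-\varepsilon}N_{u^j}\ge e^{-\varepsilon}N_{\lambda_j\bar u}\ge e^{-2\varepsilon}N_u-3Um^{\beta/3}.$$
On inactive blocks the same bound follows from (C.2). Replacing $\varepsilon$ by $\varepsilon/3$ proves the proposition.

The list can be chosen measurably in the $\sigma_i$. Its levels can be rounded up to rationals within the budget, and for a fixed rational list the required property is a closed condition on $\tau$. Take the first valid list in a fixed enumeration. ∎

### C.2 Proof of Proposition 2

Let $u$ be as in the statement, so that $|u|\le L$. Write $z_k=z(u_k)$ and ignore units with $u_k=0$. Use the active blocks of Appendix C.1 for $U=L$ and $\varepsilon=1/2$. On an inactive block, $\lambda_j(u+u^\circ)$ has budget at most $3/L$. There (C.1) and Lemma 1(i) give
$$N_u\le CN_{\mathrm{har}(1)}+m^{\beta/2}.\tag{C.3}$$
In Steps 1 and 2, fix one of the $O(D^2)$ active blocks, and rescale $\mu$ and $\tau$ so that it is $\mu\in[1,e]$.

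**Step 1: caps.** For $h\ge0$ define
$$u^{h,\mu}_k=\bar\Phi(h/\tau_k+\mu\tau_k/2),\qquad M(h,\mu)=|u^{h,\mu}|.$$
This allocation rejects exactly when the likelihood ratio for the effect $\mu$ exceeds $e^{\mu h}$. Since $\bar\Phi$ is convex on $[0,\infty)$, $M$ is jointly convex. Also $M(h,\mu)\le me^{-\mu h}$.

Let $h_0=\beta L/8$. For $h\ge h_0$, $\mu\in[1,e]$ and $y\ge0$,
$$M(h+y,\mu)\le e^{-y/2}M(h,\mu),\qquad M(h-1,\mu)\le CM(h,\mu)+1/m.\tag{C.4}$$
The first bound follows from $\bar\Phi(z+y/\tau)\le e^{-zy/\tau}\bar\Phi(z)$ and $z/\tau\ge1/2$. For the second, cutoffs above $2\sqrt L$ contribute at most $1/m$ to $M(h-1,\mu)$. Every other unit has $1/\tau_k\le C/\sqrt L$, so its level changes by a bounded factor.

Let $\mathcal B=\{2^iL^{-2}:i\ge0\}\cap(0,2L]$. For $B\in\mathcal B$, put
$$h_B(\mu)=\min\{h\ge h_0:M(h,\mu)\le B\}.$$
This function is convex and nonincreasing. It is at most $4L$ at $\mu=1/2$, so its slopes on $[1,e]$ lie in $[-8L,0]$.

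Cut $[1,e]$ from left to right into intervals on which the largest gap between $h_B$ and its chord is exactly $1$, allowing a smaller gap on the last one. Call these intervals *$B$-caps*. On each but the last, the length times the increase in slope is at least $1$. By the Cauchy–Schwarz inequality, there are $O(\sqrt L)$ of them.

For a $B$-cap $I=[\mu',\mu'']$ define
$$w_I=u^{h_B(\mu')-1,\,\mu'}+u^{h_B(\mu'')-1,\,\mu''}.$$
By (C.4), $|w_I|\le CB$. Cutoffs are linear in $(h,\mu)$, and $h_B$ is at least its chord minus one. Hence $w_I\ge u^{h_B(\mu),\mu}$ coordinatewise for every $\mu\in I$. Either $M(h_B(\mu),\mu)=B$, or $h_B(\mu)=h_0$ and $Be^{\mu h_0}\le m^{\beta/2}$. The Neyman–Pearson inequality therefore gives
$$N_{w_I}(\mu)\ge N_v(\mu)-m^{\beta/2}\qquad\text{for }\mu\in I,\ |v|\le B.\tag{C.5}$$

Let $w^B$ be the sum of $w_I$ over all $B$-caps of all active blocks. There are $O(D^2\sqrt L)\le L$ such caps. Write $h_*$ and $w^*$ for $h_B$ and $w^B$ at $B=L^{-2}$. The list consists of:

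- $w^0=\mathrm{har}(1)+w^*$ and each $w^B$, at cost $2D$;
- for each $B$ and $n\ge1$, every sum of $w_I$ over $n$ distinct $B$-caps, at cost $(2n+2)D$.

Then $\sum e^{-\mathrm{cost}}=o(1)$ and $|w^0|\le2$.

**Step 2: each unit serves few caps.** Put $y_k(\mu)=z_k\tau_k-\mu\tau_k^2/2$. The likelihood ratio at the cutoff of unit $k$ is $e^{\mu y_k(\mu)}$. We bound three kinds of terms in $N_u(\mu)$.

First, suppose $y_k\ge h_*$ somewhere in the block. Then $u_k\le w^*_k$, so these units contribute at most $N_{w^*}(\mu)$.

Second, suppose $\mu\tau_k\ge z_k$. Apply Lemma 1(iii) with $a=1$ and $\lambda=L^{-2}$, and then Lemma 1(i). These terms contribute at most $CN_{\mathrm{har}(1)}(\mu)$.

Third, suppose $\mu\tau_k<z_k$ and $y_k(\mu)<h_*(\mu)-4D$. By Lemma 1(iv), these terms contribute at most $L^{-2}e^{\mu h_*(\mu)}$. This is at most $N_{w^*}(\mu)$ if $M(h_*(\mu),\mu)=L^{-2}$, and at most $m^{\beta/2}$ otherwise.

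Call $k$ *near* $\mu$ if it is not of the first kind and $y_k(\mu)\ge h_*(\mu)-4D$. Together with (C.3), we have shown that all terms other than near pairs in active blocks contribute at most $C\,\mathrm{val}(w^0)+m^{-\beta/2}$ to $\mathrm{val}(u)$.

By concavity of $y_k-h_*$, the set of $\mu$ that $k$ is near is an interval. By (C.4), $0\le h_*-h_B\le7D$ for every $B\in\mathcal B$. On that interval the concave function $y_k-h_B$ thus lies in $[-4D,7D]$, and its total variation is at most $22D$. It varies by at least $1$ on each $B$-cap with gap $1$. So the interval meets $O(D)$ $B$-caps. Summing over blocks, for each $B$ a unit is near points of at most $CD^3$ $B$-caps.

**Step 3: choosing from the list.** Put $\chi=rL^{-1/2-3\zeta}\le1$. The target value is $\sqrt L\,\chi^{1/a}\le rL^{-3\zeta}$. If $\mathrm{val}(w^0)\ge rL^{-2\zeta}$, take $w=w^0$. Otherwise the pairs that are both near and $a$-strong contribute at least $rL^{-\zeta}/2$.

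For each $\mu$ in an active block, round the total level of the units near $\mu$ up to an element of $\mathcal B$. Since $|\mathcal B|=O(D)$, there is a set $\mathcal M$ of effects, with a common rounded value $B$, on which near strong pairs contribute at least $rL^{-\zeta}/(CD)$.

Take $B'\in\mathcal B$ and $\lambda=\min(1,B'/B)$. For $\mu\in\mathcal M$, multiply the levels of the near units by $\lambda$ and set the others to zero. The resulting allocation has budget at most $B'$. By (C.5) and Lemma 1(iii), any sum $w$ over $B'$-caps that cover $\mathcal M$ satisfies
$$\mathrm{val}(w)\ge\lambda^{1-a}\,rL^{-\zeta}/(CD).\tag{C.6}$$
The error $m^{-\beta/2}$ has been absorbed into the constant. Recall that $1-a\le0.6$.

*If $B\ge L^{3\zeta}$*, take $B'$ within a factor two of $BL^{-3\zeta}$, and use only the $n$ $B'$-caps that meet $\mathcal M$. Each contains a point whose near units have total level at least $B/2$. Step 2 gives $nB/2\le CD^3|u|$. Hence
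$$|w|+\mathrm{cost}(w)\le Cn(B'+D)\le CD^4rL^{-3\zeta},\qquad \mathrm{val}(w)\ge rL^{-2.8\zeta}/(CD).$$

*If $B<L^{3\zeta}$*, take $B'\in(\chi^{1/a}/2,\chi^{1/a}]$, which is possible because $\chi^{1/a}\ge L^{-2}$. Use all caps, so that $w=w^{B'}$, at cost $2D$. Now $\lambda\ge B'L^{-3\zeta}$, and (C.6) gives
$$|w|\le CD^2\sqrt L\,\chi^{1/a},\qquad \mathrm{val}(w)\ge L^{0.2\zeta}\sqrt L\,\chi^{1/a}/(CD).$$

In both cases $w$ has the required properties for large $m$. ∎

### C.3 Proof of Proposition 3

Choose a constant $\omega$ with $x_0:=e^{-\omega/2}\le e^{-a\omega}/16$. This is possible because $a<1/2$. Put $n=\lceil16De^{a\omega}\rceil$ and $K=ne^{-a\omega}/2\ge8D$, and define
$$Q(x)=\sum_{K\le k\le n}\binom nkx^k(1-x)^{n-k}=\sum_{j=0}^nc_jx^j .$$
On $[0,1]$, $Q$ is a binomial tail probability, and $Q(1)=1$. For $x\in[e^{-a\omega},1]$, Chernoff's bound gives $Q(x)\ge1-e^{-K/4}\ge1-1/L$. Moreover $\sum_j|c_j|\le3^n\le L^C$, and
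$$\sum_j|c_j|x_0^j\le\sum_{k\ge K}\binom nkx_0^k(1+x_0)^{n-k}\le e^{-K}(1+x_0+ex_0)^n\le e^{-K/2}\le L^{-4}.\tag{C.7}$$

Let $z=z(v)\ge c\sqrt L$ and $s_j=j\omega/z$, so that $s_j=o(1)$ for $j\le n$. With $\phi$ the normal density, define
$$Y_j=\mathbb I(Z+s_j>z)\,\frac{\phi(Z+s_j)}{\phi(Z)},\qquad \psi_v(Z)=\sum_jc_jY_j .$$
Then $0\le Y_j\le e^{-s_jz+s_j^2/2}\le2x_0^{2j}$, and (C.7) bounds $|\psi_v|$. A change of variable gives the exact identity
$$\mathbb EY_j=e^{-ds_j}\,\bar\Phi(z-d).$$
Hence $\mathbb E\psi_v(Z)=Q(e^{-\omega d/z})\,W(v,d)$, which proves claims 2 and 3.

For $d<0$ we have $\mathbb EY_j\le e^{-|d|(z-s_j)}v\le v$, which proves claim 4. For every $d$ it follows that $\mathbb EY_j^2\le2x_0^{2j}W(v,d\vee0)$. Minkowski's inequality and (C.7) give claim 1. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 1

(i) For $d\ge0$, $W(\cdot,d)$ is concave, nondecreasing and zero at zero. This gives the first claim. With $w=\mathrm{har}(B)$, it also gives
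$$W(u_k,\mu\tau_k)\le(1+kH_mu_k/B)\,W(w_k,\mu\tau_k).$$
The terms $W(w_k,\mu\tau_k)$ are nonincreasing in $k$, so $kW(w_k,\mu\tau_k)\le N_w(\mu)$. Summing over $k$ gives the second claim.

(ii) Consider a unit with level $v$ and shift $d$, and put $d'=e^{-s}d$. Units with $W(v,d')\le\lambda^{-1/s}v$ contribute at most $\lambda^{-1/s}|u|$ in total. Any other unit has $0<v<1$. Put $y=\Phi^{-1}(v)$. Concavity of $\log\Phi$ gives
$$\log\Phi(y)-\log\Phi(y-sd')\ge s\{\log\Phi(y+d')-\log\Phi(y)\}>\log(1/\lambda).$$
Thus $\Phi^{-1}(\lambda v)\ge y-sd'$. Since $d\ge(1+s)d'$, we get $W(\lambda v,d)\ge W(v,d')$.

(iii) The normal hazard rate is increasing, and lies between $y$ and $y+1$ for $y\ge0$. Put $z=z(v)\ge c\sqrt L$ and $\Delta=z(\lambda v)-z$. Then $\Delta\le\log(1/\lambda)/z=o(1)$, and
$$\log\frac{W(v,d)}{W(\lambda v,d)}\le\Delta\{(1-a)z+\Delta+1\}\le(1-a)\log(1/\lambda)+o(1).$$

(iv) Use $\bar\Phi(z-d)\le e^{-(z-d)^2/2}$ and $v\ge\phi(z)/(1+z)$. ∎

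### D.2 Proof of Lemma 2

Fix the $\mu_i$ and $\sigma_i$. The number $V(A)$ of false rejections by a candidate is a sum of independent Bernoulli variables with mean at most $U(A)$. For (L3) this holds given the coins and the training data. Since $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$, Chernoff's bound gives, for $x\ge0$,
$$\mathbb P\{V(A)>\widehat V(A)+x\}\le\varepsilon^2e^{-\mathrm{cost}(A)-\varepsilon x}.$$
Let $\Omega=\max_A\{V(A)-\widehat V(A)\}_+$. A union bound gives $\mathbb P(\Omega>0)\le\varepsilon^2$ and $\mathbb E\Omega\le\varepsilon$. The reported set satisfies $V\le(\alpha-\varepsilon)R+\Omega$, which proves both error bounds.

Now let $A$ be a candidate as in the statement. Choose it from (L1) or (L2) when possible, using only the $\sigma_i$. Otherwise condition also on the coins and the training data. Then $R(A)$ is a sum of independent Bernoulli variables with mean at least $(1-\pi)U(A)+\mathrm{val}(A)$. With probability $1-o(1)$,
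$$R(A)\ge(1-o(1))\{U(A)+\mathrm{val}(A)\},\qquad \widehat V(A)=(1+\varepsilon)U(A)+o(\mathrm{val}(A)).$$
Take $\varepsilon$ so small that $(1-\alpha+2\varepsilon)\rho'<\alpha-\varepsilon$. Then $A$ is eligible, and $R(A)-\widehat V(A)\ge(1-\rho\varepsilon-o(1))r_0$. When $\Omega=0$, the selected candidate makes at least this many true discoveries. ∎

### D.3 Proof of Lemma 3

Put $N=\lceil\sqrt{K_2/K_0}\rceil$. On an interval $I$, $f$ differs from its chord by at most $|I|\int_I|f''|$. The absolute endpoint values of a linear function on $I$ are at most a constant times its mean absolute value. Hence
$$\sum_{i=0}^N|f(i/N)|\le C(NK_0+K_2/N)\le S:=C\sqrt{K_0K_2}.$$

Let $f_n$ interpolate $f$ linearly on the grid of mesh $1/(2^nN)$. For $n\ge1$, $f_n-f_{n-1}$ is a sum of hat functions on disjoint intervals. Their heights have absolute sum at most $K_2/(2^{n-1}N)\le S2^{-n}$. Call these heights the level-$n$ coefficients, and call the values $f(i/N)$ the level-$0$ coefficients.

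Round each level-$n$ coefficient toward zero to a multiple of $\varepsilon2^{-n/2}/8$. Two functions with the same rounded coefficients differ by at most $\sum_n\varepsilon2^{-n/2}/4\le\varepsilon$. At level $n$, rounding produces an integer vector of length $M_n\le2^{n+1}N$ and $\ell_1$-norm at most $k_n=8S2^{-n/2}/\varepsilon$.

For any $x\in(0,1)$, the number of vectors in $\mathbb Z^M$ with $\ell_1$-norm at most $k$ is at most $x^{-k}\{(1+x)/(1-x)\}^M$. Taking $x=k/(2k+2M)$ bounds its logarithm by $k\{2+\log(2+2M/k)\}$. Since $M_n/k_n\le C2^{3n/2}/K_0$, summing over $n$ proves the lemma. ∎
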